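# Minimizing Log-Concave Sums of Convex Products via Sparse Quasiconcave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a compact convex set, of a convex function plus a sum of products of $k$ out of $N$ positive convex functions. The polynomial describing the sum is assumed to have nonnegative coefficients and to be log-concave; the classical case of one product is $N=k$. The problem is reduced to a quasiconcave minimization over points described by only $s$ of the $N$ functions, and the worst-case loss is determined exactly for all $k\le s\le N$. For fixed $k$ and $\lambda>0$, the problem is then solved, up to a factor $e^\lambda$ on the sum of products, with $O((1+L)^{k-1}N^s)$ convex programs, where $s=k+\lfloor k(k-1)/(2\lambda)\rfloor$ and $L$ is the logarithmic range of the functions. The exponent of $N$ is optimal, within an absolute constant factor, among algorithms that access the feasible set through convex minimization.

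**Key words:** Generalized convex multiplicative programming, log-concave polynomial, quasiconcave minimization, sparsity, oracle complexity.

## 1. Introduction

This paper deals with Log-Concave Multiplicative Programming problems:

$$(LCMP)\qquad f^*=\min_{x\in G}\Big(f(x)=f_0(x)+\sum_{|B|=k}c_B\prod_{i\in B}f_i(x)\Big).$$

Here $2\le k\le N$, the sum runs over the $k$-element subsets of $\{1,\dots,N\}$, and $c_B\ge0$. The set $G\subset\mathbb R^n$ is nonempty, compact and convex. The functions $f_0,\dots,f_N$ are convex on $\mathbb R^n$, and $f_1,\dots,f_N$ are nonnegative on $G$. Our structural assumption is that

$$p(y)=\sum_{|B|=k}c_B\prod_{i\in B}y_i\quad\text{is nonzero and }\log p\text{ is concave for }y>0.\tag{1}$$

Assumption (1) holds for a single product. It also holds for the elementary symmetric polynomial $E_k$, in which all $c_B=1$ [16], for the sum over the bases of a matroid [1], and for a nonzero determinant $\det(\sum_jy_jv_jv_j^{\mathsf T})$ with $v_j\in\mathbb R^k$. For instance, if $f_j(x)$ is the failure probability of the $j$th of $N$ independent components, then $E_k$ gives the expected number of failed $k$-tuples.

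The case of one product ($N=k$) is already NP-hard for two linear factors (Matsui [17]). Kuno *et al.* [14] reduced it, for $f_0=0$, to a concave minimization in $k$ variables. Jaumard, Meyer and Tuy [12] allowed a convex $f_0$. They proved that the problem is equivalent to a $k$-dimensional quasiconcave minimization [12, Theorem 3], and gave a convergent conical algorithm without a bound on its number of steps [12, Theorem 15]. A recent branch-and-bound method with a complexity analysis, for linear factors, is due to Zhang [24].

For sums of products, the dimension of the known reductions grows with the number of terms or of functions; see Konno *et al.* [13]. The approximation schemes of Depetrini and Locatelli [6], Goyal and Ravi [9] and Mittal and Schulz [18] are fully polynomial when that number is fixed. Applied to $(LCMP)$, the low-rank approach searches a grid of dimension $N-1$ or $N$, even if $k=2$.

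Bounds that are not exponential in $N$ have mostly been obtained by sampling. This is classical for variances (Inaba *et al.* [11]) and for bilinear problems (Barman [3]). Bernasconi *et al.* [4] treat polynomials of fixed degree and bounded range over polyhedral subsets of the simplex, with additive error and in quasi-polynomial time. Saunderson [22] sparsifies sums in convex cones, with support bounds in terms of a barrier parameter. To our knowledge, none of these works gives a sharp relative error bound for $(LCMP)$.

Our aim is to extend the reduction of [12] to all problems $(LCMP)$ while keeping its dimension independent of $N$, and to find the exact price of doing so. Put

$$\kappa=\binom k2,\qquad \rho_s=\prod_{j=1}^{k-1}\Big(1+\frac j{s-k+1}\Big),\qquad\gamma_s=\frac{\rho_s}{\rho_N}\qquad(s\ge k).\tag{2}$$

In Section 2, we prove that for positive factors and $k\le s\le N$, a reduction using $s$ weights loses at most the factor $\gamma_s\le e^{\kappa/(s-k+1)}$ on the sum of products, and that $\gamma_s$ is best possible (Theorem 5). Theorem 3 of [12] is the case $s=N=k$. Section 3 discretizes the weights. Section 4 derives an algorithm which, for fixed $k$ and $\lambda$, attains the factor $e^\lambda$ with $O((1+L)^{k-1}N^s)$ convex programs, where $s=k+\lfloor\kappa/\lambda\rfloor$ and $L$ is the logarithmic range of the factors (Theorem 10). Section 5 shows that $\Omega(N^m)$ convex programs are necessary, with $m=\max\{k-1,\lfloor\kappa/(4\lambda)\rfloor\}$ (Theorem 13), and adds a conditional lower bound for explicit polytopes. The optimal exponent of $N$ is therefore of order $k+k^2/\lambda$ for every degree and every ratio.

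## 2. Reduction to Sparse Quasiconcave Minimization

In this section, we bound $p$ from above by powers of linear forms and measure the loss incurred when these forms are tangent at sparse points.

Write $F=(f_1,\dots,f_N)$, so that $f=f_0+p(F)$. Every variable is assumed to occur in $p$, since the others can be dropped. Until Section 4.2, we also assume that vectors $\underline f,\overline f$ are known with

$$0<\underline f\le F(x)\le\overline f\quad(x\in G),\qquad\text{and we set}\quad L=\max_j\log(\overline f_j/\underline f_j).\tag{3}$$

See [12, Section 3.1] for the computation of such bounds. We write $z^B=\prod_{i\in B}z_i$ and $B-i+j=(B\setminus\{i\})\cup\{j\}$.

For $y,z\ge0$ with $p(y),p(z)>0$, define

$$t(z)=\frac{\nabla p(z)}{p(z)^{1-1/k}},\qquad R(y,z)=\frac1{p(y)}\Big(\frac{t(z)\cdot y}k\Big)^k.$$

Both are unchanged when $y$ or $z$ is multiplied by a positive number. Euler's identity gives $t(z)\cdot z=k\,p(z)^{1/k}$.

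**LEMMA 1.** *For all $y,z\ge0$ with $p(z)>0$, we have $p(y)\le(t(z)\cdot y/k)^k$, with equality if $y=z$.*

*Proof.* By continuity we may suppose $y,z>0$. For $\alpha>0$, concavity and Euler's identity give

$$\log p(\alpha y)\le\log p(z)+\alpha\,\frac{\nabla p(z)\cdot y}{p(z)}-k.$$

The choice $\alpha=kp(z)/(\nabla p(z)\cdot y)$ yields $\alpha^kp(y)\le p(z)$, which is the inequality. The equality is Euler's identity. ■

Conversely, if $p$ is an infimum of $k$th powers of nonnegative linear forms, then $p^{1/k}$ is concave. Thus (1) describes exactly the sums of products that can be represented by the weighted sums used in [12].

**LEMMA 2.** *Let $y,z\ge0$ with $p(y),p(z)>0$, and let $R=R(y,z)$. Then, componentwise,*

$$t(y)\le eR\,t(z)\qquad\text{and}\qquad t(z)\le e(eR)^k\,t(y).$$

*Proof.* Scale so that $p(y)=p(z)=1$. Add $\alpha>0$ to the $j$th coordinate of $y$. Since $p$ is affine in each variable and $R\ge1$, Lemma 1 gives

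$$1+\alpha t_j(y)\le\big(R^{1/k}+\alpha t_j(z)/k\big)^k\le R\,e^{\alpha t_j(z)}.$$

Take $\alpha=1/t_j(z)$, or let $\alpha\to\infty$ if $t_j(z)=0$. This proves the first inequality. It implies $t(y)\cdot z\le ekR$, hence $R(z,y)\le(eR)^k$. The second inequality now follows from the first, with $y$ and $z$ exchanged. ■

For $k\le s\le N$, let

$$Z_s=\{z\ge0:\ p(z)>0,\ |\operatorname{supp}z|\le s\}.$$

Fix $y>0$ and put $q(z)=y\cdot\nabla p(z)$. This polynomial has nonnegative coefficients, is homogeneous of degree $k-1$, and is affine in each variable. Moreover

$$R(y,z)=\frac{q(z)^k}{k^k\,p(y)\,p(z)^{k-1}},\tag{4}$$

so $q(z)>0$ whenever $p(z)>0$. The numbers

$$\pi_j=\frac{z_j\,\partial_jp(z)}{k\,p(z)}$$

lie in $[0,1/k]$ and sum to $1$. We call $z$ *balanced* (for $y$) if

$$z_j\,\partial_jq(z)=(k-1)\,\pi_j\,q(z)\qquad j=1,\dots,N.\tag{5}$$

**LEMMA 3.** *Let $y>0$.*

*(a) For $k\le m\le N$, the function $R(y,\cdot)$ attains its minimum $R_m$ over $Z_m$, and every minimizer is balanced.*

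*(b) Let $z$ be balanced with $\pi_j<1/k$, and let $z'$ be obtained by setting $z_j$ to $0$. Then $p(z')>0$ and*

$$R(y,z')=\theta(\pi_j)R(y,z),\qquad\text{where}\quad\theta(\pi)=\frac{(1-(k-1)\pi)^k}{(1-k\pi)^{k-1}}.$$

*The function $\theta$ is increasing on $[0,1/k)$, and $\log\theta(\pi)\le2k^2\pi^2$ for $\pi\le1/(2k)$.*

*Proof.* (a) For a large constant $C$, the set $\{z\in Z_m:p(z)=1,\ R(y,z)\le C\}$ is nonempty and closed. On it, Lemma 2 gives $t(y)\cdot z\le ekC$. As $t(y)>0$, the set is compact, so the minimum exists. At a minimizer, the derivative of the logarithm of (4) vanishes along each coordinate of the support, and this is (5). Outside the support, (5) is trivial.

(b) Since $p$ and $q$ are affine in $z_j$,

$$p(z')=(1-k\pi_j)\,p(z),\qquad q(z')=(1-(k-1)\pi_j)\,q(z).$$

Substitute these in (4). The properties of $\theta$ follow from $\theta(0)=1$ and

$$(\log\theta)'(\pi)=\frac{k(k-1)\pi}{(1-k\pi)(1-(k-1)\pi)}.\qquad■$$

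The next proof alternates between optimizing the weights and deleting one variable. The use of optimal weightings is borrowed from extremal graph theory [8, 20], and greedy deletion is familiar from column subset selection [2].

**PROPOSITION 4.** *For every $y>0$ and $k\le s\le N$,*

$$\min_{z\in Z_s}R(y,z)\le\gamma_s.$$

*Equality holds for $p=E_k$ and $y=(1,\dots,1)$.*

*Proof.* We have $R_N=1$ by Lemma 1. Let $m>k$ and let $z$ attain $R_m$. If $|\operatorname{supp}z|<m$, then $R_{m-1}=R_m$. Otherwise some index of the support has $\pi_j\le1/m<1/k$, and we delete it. In both cases Lemma 3 gives $R_{m-1}\le\theta(1/m)R_m$. Since $\rho_m=\dfrac{m!}{(m-k)!\,(m-k+1)^k}$,

$$\theta(1/m)=\frac{(m-k+1)^k}{m(m-k)^{k-1}}=\frac{\rho_{m-1}}{\rho_m}.$$

Multiplying over $m=s+1,\dots,N$ proves the inequality.

For $p=E_k$ and $y=(1,\dots,1)$, we have $q=(N-k+1)E_{k-1}$. If $z\in Z_s$, Maclaurin's inequality in $s$ variables reads

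$$\Big(E_{k-1}(z)\Big/\binom s{k-1}\Big)^k\ge\Big(E_k(z)\Big/\binom sk\Big)^{k-1}.$$

Using (4) and $\binom s{k-1}=\frac k{s-k+1}\binom sk$, we obtain

$$R(y,z)\ge\frac{(N-k+1)^k\binom sk}{(s-k+1)^k\binom Nk}=\gamma_s.\qquad■$$

As in [12], define for $t\in\mathbb R^N_+$

$$\varphi(t)=\min_{x\in G}\Big\{f_0(x)+\Big(\frac1k\sum_{j=1}^Nt_jf_j(x)\Big)^k\Big\},\tag{6}$$

and let $x_t$ denote a minimizer. Problem (6) is a convex program. The function $\varphi$ is quasiconcave, being a minimum of increasing functions of linear forms in $t$. Let

$$T=\{t\ge0:\ t\cdot y\ge k\,p(y)^{1/k}\text{ for all }y\ge0\},\qquad\mathcal H_s=\{t(z):z\in Z_s\}.$$

The set $T$ is convex and contains $\mathcal H_s$ by Lemma 1. A point of $\mathcal H_s$ is described by $s$ indices and $s-1$ real parameters.

**THEOREM 5.** *Assume (1) and (3), and let $k\le s\le N$.*

*(a) For every $t\in T$, we have $f^*\le f(x_t)\le\varphi(t)$.*

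*(b) There exists $t\in\mathcal H_s$ such that*

$$\varphi(t)\le\min_{x\in G}\{f_0(x)+\gamma_s\,p(F(x))\}.$$

*(c) For each triple $(k,s,N)$, the constant $\gamma_s$ in (b) cannot be decreased.*

*(d) We have $\min_{t\in T}\varphi(t)=f^*$. If $x^*$ solves $(LCMP)$, then $t(F(x^*))$ minimizes $\varphi$ over $T$. If $t^*$ minimizes $\varphi$ over $T$, then $x_{t^*}$ solves $(LCMP)$.*

*Proof.* Part (a) follows from the definition of $T$. For (b), let $x'$ attain the minimum on the right, and choose $z$ by Proposition 4 with $y=F(x')$. Then

$$\varphi(t(z))\le f_0(x')+R(y,z)\,p(y)\le f_0(x')+\gamma_s\,p(y).$$

For (c), take $p=E_k$, $f_0=0$ and $f_j\equiv1$, and use the equality case of Proposition 4. Finally, Lemma 1 gives $\varphi(t(F(x^*)))\le f^*$, which together with (a) proves (d). ■

For $p=y_1\cdots y_k$, the set $T$ is $\{t\ge0:\prod_it_i\ge1\}$, and (d) is the reduction of [12]. At the other extreme, $s=k$ and $N$ is arbitrary. For $c_B>0$ and $i\in B$, put

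$$g_{B,i}(y)=\frac1{c_B}\sum_{j\notin B\setminus\{i\}}c_{B-i+j}\,y_j.$$

**COROLLARY 6.** *For all $y>0$,*

$$p(y)\le\min_{B:\,c_B>0}\ c_B\prod_{i\in B}g_{B,i}(y)\le\gamma_k\,p(y)\le k!\,p(y).$$

*Proof.* If $z$ has support $B$, then

$$\Big(\frac{t(z)\cdot y}k\Big)^k=c_Bz^B\Big(\frac1k\sum_{i\in B}\frac{g_{B,i}(y)}{z_i}\Big)^k.$$

By the arithmetic–geometric mean inequality, the minimum over such $z$ is $c_B\prod_ig_{B,i}(y)$. Apply Lemma 1 and Proposition 4, noting that $\rho_k=k!$. ■

Thus at most $\binom Nk$ single-product problems solve $(LCMP)$ up to a factor $k!$ on the sum of products.

## 3. Localization and Rounding Operations

To obtain an algorithm, we replace $Z_s$ by a finite set. We first exclude negligible coordinates (Section 3.1), then confine the weights to explicit intervals (Section 3.2), and finally round them (Section 3.3).

Throughout this section, $k\le s\le N$, $0<\delta\le1$ and $\underline f\le y\le\overline f$. We put

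$$\eta=\tfrac12\sqrt{\delta/s},\qquad\Lambda=kL+5k^2\log s,\qquad\Lambda'=\log(es^k/\eta),\qquad a=\nabla p(\underline f)>0.$$

### 3.1. Choice of a Sparse Point

**LEMMA 7.** *There is a balanced $z\in Z_s$ such that $R(y,z)\le e^{\delta/2}\gamma_s$ and $k\pi_j\ge\eta$ for all $j\in\operatorname{supp}z$.*

*Proof.* Choose $m\in\{k,\dots,s\}$ minimizing $R_me^{\delta m/(2s)}$, and let $z$ attain $R_m$. Then $z$ is balanced and minimizes $R(y,z)\,e^{\delta|\operatorname{supp}z|/(2s)}$ over $Z_s$. In particular $R(y,z)\le e^{\delta/2}R_s\le e^{\delta/2}\gamma_s$.

Let $j\in\operatorname{supp}z$. If $k\pi_j>1/2$, there is nothing to prove. Otherwise, deleting $j$ cannot decrease the penalized objective. Lemma 3 then gives $\delta/(2s)\le\log\theta(\pi_j)\le2k^2\pi_j^2$. ■

### 3.2. Bounds on the Weights

Let $z$ be given by Lemma 7. Choose $B$ maximizing $c_Bz^B$, and let $z_B$ be the vector equal to $z$ on $B$ and to $0$ elsewhere. For $j\notin B$, define

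$$\omega_j(z_B)=\frac{\partial_jp(z_B)}{p(z_B)}=\sum_{i\in B}\frac{c_{B-i+j}}{c_B\,z_i}.\tag{7}$$

The following result shows that only $k-1$ of the weights have a range depending on $L$.

**PROPOSITION 8.** *For $i,i'\in B$ and $j\in\operatorname{supp}z\setminus B$, we have $\omega_j(z_B)>0$ and*

$$\Big|\log\frac{a_iz_i}{a_{i'}z_{i'}}\Big|\le\Lambda,\qquad\big|\log\big(z_j\,\omega_j(z_B)\big)\big|\le\Lambda'.$$

*Proof.* Scale $z$ so that $p(z)=1$; then $z_jt_j(z)=k\pi_j$ for all $j$. At most $s^k$ monomials are nonzero at $z$. Hence $s^{-k}\le c_Bz^B\le z_it_i(z)\le1$ for $i\in B$. With $R=R(y,z)$, Lemma 2 gives

$$\frac1{e\,s^k(eR)^k}\le z_it_i(y)\le eR\qquad(i\in B).$$

The vector $t(y)$ is proportional to $\nabla p(y)$, and $a\le\nabla p(y)\le e^{(k-1)L}a$. Also $\log R\le\frac12+k\log k$, because $\gamma_s\le k!$. The first quantity to be bounded is therefore at most

$$(k-1)L+1+k\log s+(k+1)\big(\tfrac32+k\log k\big)\le\Lambda.$$

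Now let $j\in\operatorname{supp}z\setminus B$. The maximality of $c_Bz^B$ and (7) give $z_j\omega_j(z_B)\le k$. It follows that

$$\frac{z\cdot\nabla p(z_B)}{k\,p(z_B)}\le1+(s-k)\le s.$$

Since $p(z_B)\le p(z)=1$, this gives $R(z,z_B)\le s^k$. By Lemma 2,

$$t_j(z)\le es^k\,t_j(z_B)=es^k\,\omega_j(z_B)\,p(z_B)^{1/k}\le es^k\,\omega_j(z_B).$$

Multiplying by $z_j$ and using Lemma 7, we get $\eta/(es^k)\le z_j\omega_j(z_B)\le k$. ■

### 3.3. Rounding

Choose a rational number $\sigma$ such that $\Delta=\log\sigma$ lies between $\sqrt{\delta/k^3}$ and $2\sqrt{\delta/k^3}$. Put $M=\lceil\Lambda/\Delta\rceil$ and $M'=\lceil\Lambda'/\Delta\rceil+1$. Let $\mathcal Z(s,\delta)\subset Z_s$ consist of all vectors $\hat z$ built as follows.

(i) Choose $B$ with $c_B>0$. For $i\in B$, set $\hat z_i=\sigma^{h_i}/a_i$, where the $h_i$ are integers with $|h_i|\le M$, and $h_i=0$ for the smallest index of $B$.

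(ii) Choose at most $s-k$ indices $j\notin B$ with $\omega_j(\hat z_B)>0$. For these, set $\hat z_j=\sigma^{h_j}/\omega_j(\hat z_B)$, where the $h_j$ are integers with $|h_j|\le M'$.

(iii) Set the remaining coordinates to $0$.

This set does not depend on $y$.

**PROPOSITION 9.** *For every $y$ with $\underline f\le y\le\overline f$, some $\hat z\in\mathcal Z(s,\delta)$ satisfies $R(y,\hat z)\le e^\delta\gamma_s$. Moreover, for an absolute constant $C$,*

$$|\mathcal Z(s,\delta)|\le N^s(2M+1)^{k-1}(2M'+2)^{s-k}\le(s/\delta)^{Cs}(1+L)^{k-1}N^s.\tag{8}$$

*Proof.* Take $z$ and $B$ as in Section 3.2, and scale $z$ so that $a_iz_i=1$ for the smallest index $i$ of $B$. For $i\in B$, let $h_i$ be an integer nearest to $\log(a_iz_i)/\Delta$. By (7), $\omega_j(\hat z_B)$ is then within a factor $e^{\Delta/2}$ of $\omega_j(z_B)$. For $j\in\operatorname{supp}z\setminus B$, let $h_j$ be an integer nearest to $\log(z_j\omega_j(\hat z_B))/\Delta$. By Proposition 8, the resulting $\hat z$ belongs to $\mathcal Z(s,\delta)$. It satisfies $\hat z_j=z_je^{v_j}$ with $|v_j|\le\Delta/2$ for all $j$.

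Draw a monomial of $p$ with probability proportional to its value at $z$, and let $X$ be its set of variables. Define $Y$ in the same way from $q$. Then $\Pr(j\in X)=k\pi_j$, and $\Pr(j\in Y)=(k-1)\pi_j$ by (5). Jensen's inequality gives

$$\log\frac{p(\hat z)}{p(z)}=\log\mathbb E\,e^{\sum_{j\in X}v_j}\ge k\,\pi\cdot v.$$

Hoeffding's lemma [10] states that $\log\mathbb E\,e^V\le\mathbb EV+b^2/8$ if $V$ lies in an interval of length $b$. Hence

$$\log\frac{q(\hat z)}{q(z)}=\log\mathbb E\,e^{\sum_{j\in Y}v_j}\le(k-1)\,\pi\cdot v+\frac{(k-1)^2\Delta^2}8.$$

The linear terms cancel in (4), and we obtain

$$\log\frac{R(y,\hat z)}{R(y,z)}\le\frac{k^3\Delta^2}8\le\frac\delta2.$$

With Lemma 7, this proves the first claim.

There are at most $N^k(2M+1)^{k-1}$ choices in (i) and at most $(1+N(2M'+1))^{s-k}$ choices in (ii). Since $2\le k\le s$ and $\delta\le1$, both $(2M+1)/(1+L)$ and $2M'+2$ are bounded by a fixed power of $s/\delta$. This proves (8). ■

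## 4. A Grid Algorithm

### 4.1. General Case

The algorithm takes a tolerance $\lambda>0$. The convex programs are assumed to be solved exactly.

**Algorithm SPARSEQCM**

Step 0 **(initialization)**: set $s=k+\lfloor\kappa/\lambda\rfloor$, $s'=\min\{s,N\}$ and $\delta=1/(4s^2)$.

Step 1 **(enumeration)**: generate the set $\mathcal Z(s',\delta)$ of Section 3.3.

Step 2 **(evaluation)**: for each $z\in\mathcal Z(s',\delta)$, solve the convex program (6) with $t=t(z)$.

Step 3 **(selection)**: among the points $x_{t(z)}$, return a point $\overline x$ with the smallest value of $f$.

**THEOREM 10.** *Under (1) and (3), algorithm SPARSEQCM returns $\overline x\in G$ with*

$$f(\overline x)\le\min_{x\in G}\{f_0(x)+e^\lambda p(F(x))\}.\tag{9}$$

*In particular, $f(\overline x)\le e^\lambda f^*$ if $f_0\ge0$ on $G$. The number of convex programs is at most*

$$s^{Cs}\,(1+L)^{k-1}N^s,\qquad s=k+\lfloor\kappa/\lambda\rfloor,$$

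*where $C$ is an absolute constant.*

*Proof.* Let $u=1/(s-k+1)$, so that $1/s\le u\le1$ and $\kappa u<\lambda$. Use $\log(1+u)\le u-u^2/4$ for the first factor of $\rho_s$, and $\log(1+ju)\le ju$ for the others. This gives

$$\log\rho_s\le\kappa u-u^2/4\le\lambda-\delta.$$

We have $\gamma_{s'}\le\rho_s$, since $\gamma_{s'}=1$ when $s'=N$. Hence $e^\delta\gamma_{s'}\le e^\lambda$.

Let $x'$ attain the minimum in (9). Proposition 9, applied to $y=F(x')$, provides a grid point $\hat z$ with $R(y,\hat z)\le e^\lambda$. By Theorem 5(a),

$$f(\overline x)\le\varphi(t(\hat z))\le f_0(x')+e^\lambda p(F(x')).$$

The count follows from (8). ■

### 4.2. Special Cases

*Few factors.* For $\lambda\le1$, we may use $\mathcal Z(N,\lambda)$ instead. It also yields (9). By (8), for fixed $N$ its size is

$$O\big((1+L)^{k-1}\lambda^{-(N-1)/2}\log^{N-k}(2/\lambda)\big).$$

The exponent of $L$ is $k-1$, whereas it is $N-1$ for a grid on all the ratios of the factors. For a single product the size is $O((1+L)^{k-1}\lambda^{-(k-1)/2})$. This square-root dependence is the usual one for second-order grids (see Vavasis [23]), and we do not claim it as new.

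*Vanishing factors.* Suppose only that $0\le F\le\overline f$ on $G$, with $\overline f>0$. Apply the algorithm to $F+\tau\overline f$, where $\tau>0$, so that $L=\log(1+1/\tau)$. Since $p$ has nonnegative coefficients,

$$p(F)\le p(F+\tau\overline f)\le p(F)+\big((1+\tau)^k-1\big)p(\overline f).\tag{10}$$

For $\tau=\lambda/k$, relations (9) and (10) give $f(\overline x)\le f^*+(e^{2\lambda}-1)p(\overline f)$. Any prescribed absolute accuracy can thus be reached, as in [12], whatever the sign of $f_0$.

*Repeated factors.* Let $p$ be a nonzero Lorentzian polynomial of degree $k$, possibly containing powers of its variables. Replace each $y_j^h$ by $E_h(y_{j1},\dots,y_{jk})/\binom kh$. By Brändén and Huh [5, Section 3.1 and Theorem 2.30], the new polynomial is Lorentzian and hence satisfies (1). Taking $f_{j1}=\dots=f_{jk}=f_j$ leaves the objective unchanged. Theorems 5(a), (b), (d) and 10 then apply with at most $kN$ functions.

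*Linear data.* If $f_0=0$ and the factors are linear, (6) amounts to minimizing the linear function $\nabla p(z)\cdot F(x)$ over $G$.

**COROLLARY 11.** *Fix $k\ge2$ and $\lambda>0$. Given a polynomial satisfying (1) and a nonempty polytope $G\subset\mathbb R^N_+$ described by inequalities, with rational data of total length $\ell$, a vertex $\overline x$ with $p(\overline x)\le e^\lambda\min_Gp$ can be found in time $O(\ell^{C(k+k^2/\lambda)})$. The constant $C$ is absolute.*

*Proof.* Since $p$ is quasiconcave, $p^*=\min_Gp$ is attained at a vertex. By Cramer's rule, we can compute $\overline f>0$ and $\xi>0$ of polynomial length such that $x\le\overline f$ on $G$ and the value of $p$ at every vertex is either $0$ or at least $\xi$. Choose $\tau>0$ of polynomial length such that

$$e^{\lambda/2}\big((1+\tau)^k-1\big)p(\overline f)<\xi',\qquad\text{where}\quad\xi'=\xi\min\{1,e^\lambda-e^{\lambda/2}\}.$$

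Run the algorithm with tolerance $\lambda/2$ on the factors $x_j+\tau\overline f_j$, taking an optimal vertex of each linear program. By (9) and (10), $p(\overline x)<e^{\lambda/2}p^*+\xi'$. If $p^*=0$, this forces $p(\overline x)=0$. If $p^*\ge\xi$, it gives $p(\overline x)\le e^\lambda p^*$.

Finally, $L$ and the lengths of the grid points are bounded by polynomials in $\ell$ whose degree does not depend on $k$ or $\lambda$. The time bound follows from Theorem 10. ■

Log-concavity cannot simply be omitted here, even for $k=2$. Deciding whether $\sum_jx_j(1-x_j)$ vanishes somewhere on a polytope contained in the unit cube is 0–1 programming.

## 5. Complexity Results

Theorem 5(c) concerns one particular reduction. In this section, we show that the exponent of $N$ in Theorem 10 has the right order for arbitrary algorithms, first in an oracle model and then, conditionally, for explicit polytopes.

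Both constructions use $p=E_k$ and subsets of the simplex $\Sigma=\{x\in\mathbb R^N_+:\sum_jx_j=1\}$. Put

$$\Pi(r)=\prod_{j=1}^{k-1}(1-jr).$$

If $x$ has $d\ge k-1$ coordinates equal to $1/d$ and the others zero, then $k!E_k(x)=\Pi(1/d)$. Differentiating $\log\Pi$ shows that

$$\Pi(r)\ge e^{\kappa(1/d-r)}\,\Pi(1/d)\qquad(0\le r\le1/d,\ d\ge k).\tag{11}$$

We also need an inequality of the Moon–Moser type [19].

**LEMMA 12.** *If $x\in\Sigma$ and $\|x\|_2^2\le r\le1/(k-1)$, then $k!E_k(x)\ge\Pi(r)$.*

*Proof.* Let $1\le j<k$, and let $b_i$ be the value of $E_{j-1}$ on $x$ with its $i$th coordinate removed. Then

$$jE_j=\sum_ix_ib_i,\qquad E_j=E_1E_j=(j+1)E_{j+1}+\sum_ix_i^2b_i.$$

The sequences $(x_i)$ and $(b_i)$ are oppositely ordered. Chebyshev's sum inequality with weights $x_i$ gives $\sum_ix_i^2b_i\le\|x\|_2^2\,jE_j$. Hence $(j+1)E_{j+1}\ge(1-jr)E_j$, and the result follows by induction. ■

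A *convex oracle* for $G$ receives a lower semicontinuous convex function $\psi$ with values in $\mathbb R\cup\{+\infty\}$. It returns a minimizer of $\psi$ over $G$, or reports that $\psi\equiv+\infty$ on $G$. This covers program (6), as well as subproblems with additional convex constraints. The next proof uses the hiding technique of information-based complexity [21].

**THEOREM 13.** *Fix $k\ge2$ and $\lambda>0$, and let $m=\max\{k-1,\lfloor\kappa/(4\lambda)\rfloor\}$. There is $\tau=\tau(k,\lambda)\in(0,1)$ with the following property. Let $N\ge9m^2$, $p=E_k$, $f_0=0$ and $f_j(x)=x_j+\tau/N$. Suppose that a randomized algorithm accesses $G$ only through at most $Q$ calls to a convex oracle. Suppose also that, for every nonempty compact convex $G\subset\Sigma$ and every such oracle, it returns with probability at least $1/2$ a point $\overline x\in G$ with $f(\overline x)\le e^\lambda f^*$. Then*

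$$Q+1\ge\frac12\Big(\frac N{36m^2}\Big)^m.$$

*Proof.* Let $d=m$ if $m=k-1$, and $d=2m$ otherwise. Put $r=(m-\frac12)/d^2$, so that $r<1/d\le1/(k-1)$. We claim that $\Pi(r)>e^\lambda\Pi(1/d)$. In the first case, $\Pi(1/d)=0<\Pi(r)$. In the second, $\kappa(1/d-r)>\kappa/(4m)\ge\lambda$, and (11) applies. We may therefore choose $\tau$ such that

$$e^\lambda\big(\Pi(1/d)+(1+2\tau)^k-1\big)<\Pi(r).\tag{12}$$

Let $\mathbf 1_S$ be the indicator vector of $S$, and $\mathbf 1$ the all-ones vector. For $|S|=d$, define

$$G_0=\{x\in\Sigma:\|x\|_2^2\le r\},\qquad x^S=\frac{1-\tau}d\mathbf 1_S+\frac\tau N\mathbf 1,\qquad G_S=\operatorname{conv}(G_0\cup\{x^S\}).$$

By Lemma 12, $k!f\ge\Pi(r)$ on $G_0$. On the other hand, $F(x^S)\le\mathbf 1_S/d+2\tau\mathbf 1/N$, and $(\sum_jy_j)^k-k!E_k(y)$ is nondecreasing for $y\ge0$. Hence $k!f(x^S)\le\Pi(1/d)+(1+2\tau)^k-1$. By (12), no point of $G_0$ is an acceptable answer for $G_S$.

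Let $A$ be the affine hull of $\Sigma$, and let $S$ be uniformly random. We show that, for every convex set $D\subset A$ disjoint from $G_0$,

$$\Pr(G_S\cap D\ne\emptyset)\le(36m^2/N)^m.\tag{13}$$

We may assume $D\neq\emptyset$. By separation in $A$, there is a vector $w$, not a multiple of $\mathbf 1$, such that $w\cdot x\ge\alpha:=\max_{x'\in G_0}w\cdot x'$ for all $x\in D$. Let $I$ index $H=2d^2+m\le9m^2$ largest coordinates of $w$.

Suppose that $h=|S\cap I|\le m-1$, and consider

$$x=\frac1d\mathbf 1_{S\cap I}+\frac{d-h}{d(H-h)}\mathbf 1_{I\setminus S}\in\Sigma.$$

We have $w\cdot x\ge w\cdot\mathbf 1_S/d$ and

$$\|x\|_2^2\le\frac h{d^2}+\frac1{H-h}<r.$$

The point $x'=(1-\tau)x+\tau\mathbf 1/N$ is positive and has norm at most $\|x\|_2$. It is thus interior to $G_0$ relative to $A$, whence $w\cdot x^S\le w\cdot x'<\alpha$. All points of $G_S\setminus G_0$ then have value less than $\alpha$, so $G_S\cap D=\emptyset$. Finally,

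$$\Pr(|S\cap I|\ge m)\le\binom dm(H/N)^m\le(36m^2/N)^m,$$

which proves (13).

Fix an oracle for $G_0$, and let the oracle for $G_S$ give the same answer whenever that answer is valid. Fix the random choices of the algorithm and run it on $G_0$. To each query $\psi$, associate the convex set

$$D=\{x\in A:\psi(x)<\min_{G_0}\psi\}.$$

If the output $\overline x$ lies in $A\setminus G_0$, associate to it the set $D=\{\overline x\}$. If $G_S$ meets none of these sets, the run on $G_S$ is identical, and its output is either infeasible or in $G_0$. By (13), the probability of success is at most $(Q+1)(36m^2/N)^m$. ■

These instances satisfy (3) with $L=\log(1+N/\tau)$, so the factor $(1+L)^{k-1}$ in Theorem 10 is polylogarithmic in $N$. The exponents of Theorems 10 and 13 satisfy

$$m\le s\le5m+4.$$

For explicit data, we use the Gap Exponential Time Hypothesis (Gap-ETH) of Dinur [7] and Manurangsi and Raghavendra [15], in the following form. There are rational constants $c,\beta\in(0,1)$ such that no algorithm, given a 3-CNF formula with $\mu$ clauses, distinguishes in time $O(2^{c\mu})$ between a satisfiable formula and one in which every assignment violates at least $\beta\mu$ clauses. The grouping of clauses below is a standard device in reductions from this hypothesis.

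**THEOREM 14.** *Assume Gap-ETH. There is $c_0>0$ such that, for every fixed $k\ge2$ and $0<\lambda\le c_0k$, no algorithm minimizes $E_k$ within a factor $e^\lambda$ over all nonempty rational polytopes $G\subset\Sigma$ in time $O(\ell^{c_0k^2/\lambda})$. Here $\ell$ is the length of the inequality description of $G$.*

*Proof.* Let $d=\lfloor\beta\kappa/(5\lambda)\rfloor$. If $c_0\le\beta/20$, then $d\ge k$ and $d\ge\beta k^2/(40\lambda)$. For $\mu\ge d$, split the clauses into $d$ groups of at most $2\mu/d$ clauses each.

Introduce a variable $x_{g,\alpha}\ge0$ for each group $g$ and each assignment $\alpha$ of its Boolean variables that satisfies the group. There are $N\le d\,2^{6\mu/d}$ such variables. Define $G$ by

$$\sum_\alpha x_{g,\alpha}=\frac1d,\qquad\sum_{\alpha(v)=1}x_{g,\alpha}=\sum_{\alpha(v)=1}x_{g',\alpha},$$

for all groups $g,g'$ and all Boolean variables $v$ that they share. If $G$ is empty, the formula is unsatisfiable. If the formula is satisfiable, then $\min_Gk!E_k\le\Pi(1/d)$.

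Suppose that every assignment violates at least $\beta\mu$ clauses, and let $x\in G$. Call a group *decided* if one of its coordinates exceeds $1/(2d)$. The constraints force the corresponding assignments of decided groups to agree on shared variables. Hence at least $\beta d/2$ groups are undecided. Each of them contributes at most $1/(2d^2)$ to $\|x\|_2^2$, and every other group contributes at most $1/d^2$. Therefore

$$\|x\|_2^2\le r:=(1-\beta/4)/d.$$

By (11), $\Pi(r)>e^\lambda\Pi(1/d)$. By Lemma 12, an $e^\lambda$-approximate solution $\overline x$ thus satisfies $\|\overline x\|_2^2>r$ when the formula is satisfiable. This test separates the two cases.

An algorithm running in time $O(\ell^\nu)$, with $\nu\ge1$, would then decide the gap problem in time $O((\mu2^{\mu/d})^{C\nu})$. The absolute constant $C\ge1$ accounts for the construction of $G$, the emptiness test and the final test. Take $c_0=c\beta/(80C)$ and $\nu=c_0k^2/\lambda$. Then $\nu\ge k$ and $C\nu/d\le c/2$, which contradicts Gap-ETH. ■

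Theorem 5 determines the loss of the sparse reduction exactly, whereas Theorems 10 and 13 determine the optimal exponent of $N$ only up to a constant factor. For fixed $k$ and $\lambda\to0$, that exponent lies between $(1-o(1))\,k(k-1)/(8\lambda)$ and $(1+o(1))\,k(k-1)/(2\lambda)$. We leave the exact constant open.
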